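# Exact minimax estimation in the transformed linear model with dependent censoring and unspecified copula and margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the censoring time depends on the survival time, their joint distribution is usually estimated by choosing a parametric copula and parametric margins. We determine the cost of choosing neither. Both times follow linear models after a common unknown transformation, and the bivariate error distribution is unspecified. We assume $p\ge1$ bounded continuous covariates, independent administrative censoring, and a positive error density whose survival function has $\alpha>1+p/2$ continuous derivatives. We also impose a nondegeneracy condition, which holds whenever the two coefficient vectors are linearly independent. The joint survival function of the errors is then identified on an explicit region and nowhere else. At interior points of this region we construct an asymptotically normal estimator with rate $\sqrt{\log n/n}$, and we prove that both its rate and its variance are locally minimax. The lower bound persists when the transformation, the coefficients and both margins are known. On a closed disc inside the region, the minimax rate in supremum norm is $\log n/\sqrt n$, and a version of Kendall's $\tau$ localized to the disc is estimable at rate $n^{-1/2}$.

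## 1. Introduction

A survival study records the smaller of a survival time $T$ and a censoring time $C$, cut off further by an administrative censoring time $A$. Standard methods treat $T$ and $C$ as independent. This is doubtful when patients leave a study because their condition changes. Without further structure, however, the data cannot reveal the dependence (Tsiatis, 1975).

Several structures have been proposed. Zheng and Klein (1995) take the copula as known, and Czado and Van Keilegom (2023) identify a parametric copula with parametric margins. Deresa and Van Keilegom (2021) let $H(T)$ and $H(C)$ follow linear models, with $H$ unknown and bivariate normal errors. Yu and Zhang (2024), the starting point of this paper, replace normality by a parametric copula and parametric margins. Under exclusion restrictions, Hiabu et al. (2025) identify the parameter of an Archimedean family, Tedesco (2026) identifies a general Archimedean copula, and Shih et al. (2026) identify ratios of covariate effects under an arbitrary copula.

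Regression structure can also identify the joint distribution without a copula family (Heckman and Honoré, 1989; Abbring and van den Berg, 2003; Lee and Lewbel, 2013). The closest such result is that of Lee (2006), who allows unknown transformations and needs no exclusion restriction. Fermanian (2003) gives kernel estimators for the Heckman–Honoré model. To our knowledge, this literature has not determined how accurately the joint distribution can be estimated. Yet that accuracy decides how much is gained by assuming a copula.

One would expect a polynomial loss. A value of the joint survival function is a probability conditional on a continuous covariate, and smoothing over even one covariate gives the rate $n^{-\alpha/(2\alpha+1)}$. We show that the loss is only a factor $\sqrt{\log n}$. In the plane of the two residuals, failures measure one partial derivative of the joint survival function and dependent censorings measure the other. A function on the plane is recovered from its gradient by a kernel of size $1/r$ at distance $r$, and the integral of the square of this kernel diverges only logarithmically.

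There are three contributions. All are proved under Assumptions (A1)–(A5) below, for the interior of the identified region.

First, with the transformation, coefficients, copula and margins all unknown, we estimate the joint survival function at rate $\sqrt{\log n/n}$. The limit is centered normal with an explicit variance, which yields confidence intervals and tests of independent censoring.

Second, we prove that neither this rate nor this variance can be improved, even if only the copula is unknown. We also find the minimax rate in supremum norm.

Third, we show that the logarithm disappears for a localized Kendall's $\tau$.

Some ingredients have precedents. The relation between crude densities and partial derivatives is due to Tsiatis (1975). That derivative data accelerate nonparametric regression is known from Hall and Yatchew (2007, 2010) and Dai and Chien (2017). Here the derivative data live in coordinates that must themselves be estimated. Our preliminary estimator uses an identity related to those of Horowitz (1996) and D'Haultfœuille and Maurel (2013). The rate $\sqrt{\log n/n}$, with a constant that depends on smoothness, also occurs in Wicksell's problem (Groeneboom and Jongbloed, 1995; Golubev and Levit, 1998).

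Section 2 describes the model and the identified region. Section 3 constructs the estimators, Section 4 states their properties, and Section 5 concludes. The proofs are in the appendices.

## 2. Model specification

### 2.1 Linear transformation model

Times take values in $\mathbb R$, and $X\in\mathbb R^p$ collects all covariates. The model is
$$H(T)=X^\top\beta+\varepsilon_T,\qquad H(C)=X^\top\eta+\varepsilon_C. \tag{2.1}$$
Put $\theta=(\beta,\eta)$ and $\gamma=\eta-\beta$. We normalize location and scale by $H(0)=0$ and $|\theta|=1$. The target is
$$S(u,v)=P(\varepsilon_T>u,\ \varepsilon_C>v),$$
whose partial derivatives are written $S_1,S_2,S_{12}$. It determines
$$P(T>t_1,C>t_2\mid X=x)=S\big(H(t_1)-x^\top\beta,\ H(t_2)-x^\top\eta\big).$$

### 2.2 Distribution of the observation

We observe $n$ independent copies of $(Z,\Delta_1,\Delta_2,X)$, where $Z=\min(T,C,A)$, $\Delta_1=I(Z=T)$ and $\Delta_2=I(Z=C)$. Let $q_0(t|x)=P(Z\ge t\mid X=x)$. For $j=1,2$, let $q_j(t|x)$ be the conditional subdensity of $Z$ on $\{\Delta_j=1\}$. We make the following assumptions.

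**(A1)** The variables $(\varepsilon_T,\varepsilon_C)$, $X$ and $A$ are independent. For a known $\bar t>0$ we have $A\le\bar t$, and $G(t)=P(A\ge t)$ is continuous and positive on $(-\infty,\bar t]$.

**(A2)** $X$ has a density $f$ that is continuous and positive on a known compact convex set $\mathcal X$ and zero outside it.

**(A3)** $H$ is a $C^2$ bijection of $\mathbb R$ with $H'>0$.

**(A4)** $S\in C^\alpha(\mathbb R^2)$ for an integer $\alpha>1+p/2$, and $S_{12}>0$.

**(A5)** $\beta\ne\eta$. For some $t_0\le\bar t$, the ratio $q_1(t_0|x)/q_2(t_0|x)$ is nonconstant on $\mathcal X$. For every $t\le\bar t$, $q_0(t|x)$ is nonconstant on $\mathcal X$.

Assumption (A4) implies $S_1,S_2<0$. Write $y(t,x)=(H(t)-x^\top\beta,\ H(t)-x^\top\eta)$. Then
$$q_0(t|x)=G(t)S(y(t,x)),\qquad q_j(t|x)=-G(t)H'(t)S_j(y(t,x)), \tag{2.2}$$
and therefore
$$H'(t)\,\nabla_xq_0(t|x)=\beta\, q_1(t|x)+\eta\, q_2(t|x). \tag{2.3}$$

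As time passes, $y(t,x)$ moves along the line $u-v=x^\top\gamma$. These paths sweep out the open convex set
$$\mathcal R=\{y(t,x):\ t<\bar t,\ x\in\operatorname{int}\mathcal X\}.$$
By a change of variables, $y(Z,X)$ has subdensity $-\rho S_j$ on $\{\Delta_j=1\}$, where
$$\rho(u,v)=\frac1{|\gamma|}\int_{\{x^\top\gamma=u-v\}}G\big(H^{-1}(u+x^\top\beta)\big)f(x)\,dx. \tag{2.4}$$
The integral is with respect to surface measure, or counting measure if $p=1$.

Assumption (A5) allows a single covariate that enters both equations. With two or more covariates it is usually automatic.

**Proposition 2.1.** *Under (A1)–(A4), Assumption (A5) holds if $\beta$ and $\eta$ are linearly independent.*

*Proof.* The right side of (2.3) is nonzero, so $q_0(t|\cdot)$ is nonconstant. Suppose that $q_1/q_2$ is free of $x$ for every $t\le\bar t$. The map $x\mapsto y(t,x)$ is open, so $S_1/S_2$ is locally constant on $\mathcal R$, and hence equals a constant $c>0$. Then $S_{11}=cS_{12}>0$ and $S_{22}=S_{12}/c>0$. Thus for $(u,v)\in\mathcal R$, the function $s\mapsto S(u+s,v+s)$ is convex and strictly decreasing on $(-\infty,0]$. It is therefore unbounded, which is impossible. ∎

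**Theorem 2.1 (Identifiability).** *Under (A1)–(A5), the law of the data determines $\theta$, the function $H$ on $(-\infty,\bar t]$, and $S$ on the closure $\bar{\mathcal R}$. It does not determine $S(y)$ at any $y\notin\bar{\mathcal R}$.*

This result is of the same kind as that of Lee (2006). We include it to show where estimation is possible.

## 3. Model estimation

The first $m$ observations form a pilot sample, and the other $N=n-m$ form the main sample. We put $0/0=0$. An estimator that is otherwise undefined is set to zero, an event whose probability will tend to zero.

### 3.1 Estimation of the parameters and the transformation function

Fix an interval $J=[\underline t,\bar t]$. Let $\chi\in C^\infty(\mathbb R^p)$ be positive on $\operatorname{int}\mathcal X$ and zero elsewhere. Define the smooth $\ell^2$-valued function
$$w(x)=\chi(x)\big(x^\nu/\sqrt{\nu!}\big)_{\nu\in\mathbb N_0^p}.$$
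Since $\langle w(x),w(x')\rangle=\chi(x)\chi(x')e^{x^\top x'}$, the inner products needed below have closed forms. For $\vartheta=(\vartheta_1,\vartheta_2)\in\mathbb R^p\times\mathbb R^p$, define elements of $(\ell^2)^p$ by
$$D(t)=-\int q_0(t|x)\nabla w(x)\,dx,\qquad a(t)\vartheta=\int\{q_1(t|x)\vartheta_1+q_2(t|x)\vartheta_2\}\otimes w(x)\,dx .$$
Integration by parts in (2.3) gives
$$H'(t)D(t)=a(t)\theta. \tag{3.1}$$

To estimate these integrals, partition $\mathbb R^p$ into cubes of side $m^{-1/(2\alpha-2)}$. In each cube contained in $\mathcal X$, give the pilot points the weights $\omega_i$ of least Euclidean norm that integrate all polynomials of degree at most $\alpha-2$ exactly over the cube. Put $\omega_i=0$ in the other cubes. With $\delta_z$ the point mass at $z$, let
$$\hat D(t)=-\sum_{i\le m}\omega_iI(Z_i\ge t)\nabla w(X_i),\qquad \hat a(dt)\vartheta=\sum_{i\le m}\omega_i(\Delta_{1i}\vartheta_1+\Delta_{2i}\vartheta_2)\otimes w(X_i)\,\delta_{Z_i}(dt).$$

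Let $\hat\Pi(t)$ be the orthogonal projection onto $\hat D(t)^\perp$, and put $\hat M(t)=\int_{\underline t}^t\hat\Pi(s)\hat a(ds)$. Define
$$\tilde\theta=\arg\min_{|\vartheta|=1}\int_J\|\hat M(t)\vartheta\|^2dt,\qquad \check H(t)=\int_{\underline t}^t\frac{\langle\hat D(s),\hat a(ds)\tilde\theta\rangle}{\|\hat D(s)\|^2},$$
with the sign of $\tilde\theta$ chosen so that $\check H(\bar t)\ge0$.

Divide $J$ into equal cells, their number being the largest power of two not exceeding $\sqrt m$. Let $\tilde H$ interpolate $\check H$ linearly on this grid. Shift it so that $\tilde H(0)=0$, and extend it with slope one outside $J$. Finally, let $\tilde G$ be the left-continuous Kaplan–Meier estimator of $G$ from the pilot sample, set to zero beyond $\bar t$.

### 3.2 Estimation of the joint survival function

Put
$$\tilde y_i(t)=\big(\tilde H(t)-X_i^\top\tilde\beta,\ \tilde H(t)-X_i^\top\tilde\eta\big),\qquad b=n^{-2/3}.$$
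Assign subject $i>m$ to stratum $k(i)=\lfloor X_i^\top\tilde\gamma/b\rfloor$, where $\tilde\gamma=\tilde\eta-\tilde\beta$. Define
$$G_i(u)=\tilde G\big(\tilde H^{-1}(u+X_i^\top\tilde\beta)\big),\qquad \rho_k(u)=\frac1{Nb}\sum_{i:\,k(i)=k}G_i(u),\qquad W_i(t)=\frac1{\rho_{k(i)}(\tilde H(t)-X_i^\top\tilde\beta)}.$$
For a vector field $\phi=(\phi_1,\phi_2)$ and a scalar function $\mu$ on the plane, set
$$\zeta_i(\phi)=W_i(Z_i)\sum_{j=1}^2\Delta_{ji}\,\phi_j(\tilde y_i(Z_i)),\qquad L(\phi)=\frac1N\sum_{i>m}\zeta_i(\phi),$$
$$L_0(\mu)=\frac1N\sum_{i>m}\int_{-\infty}^{Z_i}W_i(t)\,\mu(\tilde y_i(t))\,d\tilde H(t).$$
The statistic $L(\phi)$ estimates $-\int\phi\cdot\nabla S$, and $L_0(\mu)$ estimates $\int\mu S$.

Let $\kappa$ be a smooth radial function supported in the unit disc, with integral one and vanishing moments of orders $1,\dots,\alpha-1$. Fix $r_0\in(0,1]$ and put $h=n^{-1/(2\alpha)}$. For a shape parameter $l>0$ and $z=(z_1,z_2)$, define
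$$\kappa_r(z)=\frac1{r^2}\,\kappa\Big(\frac{z_1}{lr},\frac{lz_2}{r}\Big),\qquad \phi_y(y+z)=\int_h^{r_0}z\,\kappa_r(z)\,\frac{dr}{r}. \tag{3.2}$$
Because $\operatorname{div}(z\kappa_r)=-r\,\partial_r\kappa_r$, integration by parts gives
$$\int\kappa_{r_0}(\cdot-y)S-\int\phi_y\cdot\nabla S=\int\kappa_h(\cdot-y)S=S(y)+O(n^{-1/2}). \tag{3.3}$$
Our estimator is the empirical version of the left side:
$$\hat S(y)=L_0\big(\kappa_{r_0}(\cdot-y)\big)+L(\phi_y).$$

The optimal shape will be $l(y)=\{S_2(y)/S_1(y)\}^{1/4}$. We estimate it by $\tilde l(y)=(n_2/n_1)^{1/4}$, where $n_j$ counts the pilot subjects with $\Delta_{ji}=1$ and $|\tilde y_i(Z_i)-y|\le1/\log n$.

### 3.3 Estimation of the association

Let $\psi\ge0$ be a smooth, nonzero function with compact support. Let $\varepsilon,\varepsilon'$ be independent error vectors, with componentwise minimum $\varepsilon\wedge\varepsilon'$. Following the local concordance idea of Oakes (1989), define
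$$\tau_\psi=\frac{E\big[\psi(\varepsilon\wedge\varepsilon')\operatorname{sign}\{(\varepsilon_T-\varepsilon_T')(\varepsilon_C-\varepsilon_C')\}\big]}{E\,\psi(\varepsilon\wedge\varepsilon')}=1-4\,\frac{\int\psi S_1S_2}{\int\psi_{12}S^2}. \tag{3.4}$$
The second equality holds because $\varepsilon\wedge\varepsilon'$ has density $(S^2)_{12}$, of which the part $2S_1S_2$ comes from discordant pairs. The coefficient $\tau_\psi$ vanishes under independence. It equals Kendall's $\tau$ when the survival copula is Clayton.

Take $l=1$ and $h_1=n^{-1/4}$, and let $e_1,e_2$ be the coordinate vectors. We define $\hat\tau_\psi$ by replacing $S$ and $S_j$ in (3.4) with
$$\hat S_0(y)=L_0\big(\kappa_{h_1}(\cdot-y)\big),\qquad \hat S_j(y)=-L\big(\kappa_{h_1}(\cdot-y)e_j\big).$$

## 4. Theoretical properties of the estimators

Fix a compact set $\Omega\subset\mathcal R$ with nonempty interior. The following conditions only require $r_0$ to be small enough and $\underline t$ low enough.

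**(C1)** Some compact $\Omega^+\subset\mathcal R$ contains the disc of radius $2r_0\max\{l(y),1/l(y)\}$ about each $y\in\Omega$.

**(C2)** $\underline t\le\min(0,t_0)$, and $H(\underline t)<u+x^\top\beta$ for all $(u,v)\in\Omega^+$ and $x\in\mathcal X$.

Every theorem in this section assumes (A1)–(A5), (C1) and (C2). The first concerns the pilot estimators. It uses a Hölder norm because the singular kernel (3.2) requires control of the increments of $\tilde H-H$.

**Theorem 4.1 (Preliminary estimators).** *As $m\to\infty$,*
$$|\tilde\theta-\theta|+\|\tilde H-H\|_{C^{1/5}(J)}=O_p(m^{-1/2}),\qquad \|\tilde H'-H'\|_{L^\infty(J)}=o_p(1).$$

The main results involve the variance
$$\sigma^2(y)=\frac{\sqrt{S_1(y)S_2(y)}}{4\pi\alpha\,\rho(y)}.$$

**Theorem 4.2 (Asymptotic normality).** *Take $m=\lceil n/\sqrt{\log n}\rceil$, and use the shape $\tilde l$ at each evaluation point. Let $y\in\operatorname{int}\Omega$.*

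*(i) We have*
$$\sqrt{n/\log n}\,\{\hat S(y)-S(y)\}\xrightarrow{d}N(0,\sigma^2(y)),\qquad \frac1{N\log n}\sum_{i>m}\zeta_i(\phi_y)^2\xrightarrow{p}\sigma^2(y).$$

*(ii) At finitely many distinct points of $\operatorname{int}\Omega$, the convergence is joint and the limits are independent. If $y_n,y_n'\to y$ and $\log|y_n-y_n'|/\log h\to\lambda$, then the normalized errors at $y_n$ and $y'_n$ have a centered bivariate normal limit with variances $\sigma^2(y)$ and correlation $\min(\lambda,1)$.*

*(iii) Suppose $y=(H(t_1)-x^\top\beta,\ H(t_2)-x^\top\eta)$ with $t_1,t_2\in J$, and let $\tilde y$ be its pilot estimate. Then (i) holds for $\hat S(\tilde y)$ as an estimator of $P(T>t_1,C>t_2\mid X=x)$.*

The logarithmic correlation in (ii) is that of the planar Gaussian free field (see Sheffield, 2007). Part (ii) also gives a Wald test of independent censoring. Under independence,
$$S(u,v)S(u',v')=S(u,v')S(u',v),$$
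and this can be tested on any rectangle with corners in $\operatorname{int}\Omega$.

Let $\mathcal N_\delta$ be the set of bivariate survival functions $S'$ with $\|S'-S\|_{C^\alpha(\mathbb R^2)}\le\delta$. Let $\mathcal N_\delta^0$ be the subset for which $S'-S$ is supported in $\Omega$. Members of $\mathcal N^0_\delta$ have the same margins, so they differ only in their copulas. In the next two theorems $\theta,H,f,G$ are held fixed, and the infima range over all estimators, including those that know them.

**Theorem 4.3 (Exact local minimax risk).** *Let $y\in\operatorname{int}\Omega$ and $\xi\sim N(0,\sigma^2(y))$. Let $\mathcal L:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing. For every $\delta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\check S}\ \sup_{S'\in\mathcal N^0_\delta}E_{S'}\mathcal L\Big(\sqrt{n/\log n}\,|\check S-S'(y)|\Big)\ \ge\ E\mathcal L(|\xi|).$$
*The estimator of Theorem 4.2 attains this bound:*
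$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{S'\in\mathcal N_\delta}E_{S'}\mathcal L\Big(\sqrt{n/\log n}\,|\hat S(y)-S'(y)|\Big)=E\mathcal L(|\xi|).$$

Thus an unknown copula costs exactly a factor $\sqrt{\log n}$. Not knowing the margins, the transformation or the coefficients costs nothing further, even in the constant.

**Theorem 4.4 (Uniform rate).** *Take $m=\lceil n/\sqrt{\log n}\rceil$ and $l=1$. For small $\delta>0$, uniformly over $S'\in\mathcal N_\delta$,*
$$\sup_\Omega|\hat S-S'|=O_p(\log n/\sqrt n).$$
*Conversely, for every $\delta>0$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\check S}\ \sup_{S'\in\mathcal N^0_\delta}P_{S'}\Big(\sup_\Omega|\check S-S'|\ge c\log n/\sqrt n\Big)\ge\tfrac12 .$$

**Theorem 4.5 (Association).** *If $m=\lceil n/2\rceil$ and $\psi$ is supported in $\Omega$, then $\hat\tau_\psi-\tau_\psi=O_p(n^{-1/2})$.*

## 5. Concluding remarks and future research

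These results separate two roles of a parametric error model in (2.1). Inside $\mathcal R$, a root-$n$ parametric estimator gains only a factor $\sqrt{\log n}$ pointwise. Outside $\bar{\mathcal R}$, its conclusions are extrapolations. This applies in particular to the marginal law of $T$. On the event $\varepsilon_T-\varepsilon_C>\max_{\mathcal X}x^\top\gamma$ we always have $C<T$, so increasing $\varepsilon_T$ there changes that margin without changing the data.

The theory is asymptotic, and we report no numerical study. Because the leading variance grows only logarithmically, lower-order terms may matter in moderate samples. Categorical covariates can be handled by applying the method within each level. Pooling across levels, adaptation to $\alpha$, estimation at the boundary of $\mathcal R$, and a limit law for $\hat\tau_\psi$ remain open.

## Appendix A. Proof of Theorem 2.1

The data determine the continuous functions $q_0,q_1,q_2$ on $(-\infty,\bar t]\times\mathcal X$. If $(\theta^*,H^*)$ gives the same law, then (2.3) yields
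$$\Big(\frac{\beta}{H'(t)}-\frac{\beta^*}{H^{*\prime}(t)}\Big)q_1(t|x)+\Big(\frac{\eta}{H'(t)}-\frac{\eta^*}{H^{*\prime}(t)}\Big)q_2(t|x)=0.$$
By (A5), $q_1(t_0|\cdot)$ and $q_2(t_0|\cdot)$ are linearly independent. Hence $\theta^*$ is a positive multiple of $\theta$, and so $\theta^*=\theta$. Since $\nabla_xq_0(t|\cdot)\not\equiv0$, equation (2.3) now determines $H'(t)$ for every $t\le\bar t$, and therefore $H$. By (2.2),
$$S(y(t,x))=\exp\Big\{-\int_{-\infty}^t\frac{q_1+q_2}{q_0}(s|x)\,ds\Big\},$$
which determines $S$ on $\bar{\mathcal R}$.

If $y\notin\bar{\mathcal R}$, take a smooth $g$ with $g(y)\neq0$ and compact support disjoint from $\bar{\mathcal R}$. For small $s$, the function $S+sg$ is a survival function satisfying (A4), and it leaves (2.2) unchanged. ∎

## Appendix B. Proof of Theorem 4.1

From now on, $\lesssim$ denotes an inequality up to a constant independent of the sample size, and "with high probability" means with probability tending to one.

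**(Step 1) Quadrature.** Put $s=\alpha-1$ and $\lambda=m^{-1/(2s)}$. For a cube inside $\mathcal X$, let $P$ be the vector of monomials of degree less than $s$, in coordinates that map the cube to $[0,1]^p$. Let $\Gamma=\sum P(X_i)P(X_i)^\top$, summed over the pilot points in the cube.

By (A2), the least eigenvalue of $E\Gamma$ is $\gtrsim m\lambda^p$, which is a positive power of $m$ because $s>p/2$. Bernstein's inequality and a union bound give the same lower bound for $\Gamma$ in all such cubes, with high probability. Since $\omega_i=P(X_i)^\top\Gamma^{-1}\int_{\rm cube}P$, we then have $\max_i|\omega_i|\lesssim1/m$. We condition on covariates for which this holds.

Let $g$ be a Hilbert-valued $C^s$ function on $\mathbb R^p$ that vanishes outside $\mathcal X$. Taylor expansion in each cube gives
$$\Big\|\sum_i\omega_ig(X_i)-\int g\Big\|\lesssim\lambda^s\|g\|_{C^s}=m^{-1/2}\|g\|_{C^s}. \tag{B.1}$$
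For a cube not contained in $\mathcal X$, expand about a point outside $\mathcal X$, where all derivatives of $g$ vanish.

**(Step 2) Stochastic bounds.** By (B.1), the bias of $\hat D$ is $O(m^{-1/2})$ uniformly on $J$. After symmetrization, the centered part is a partial sum of independent symmetric vectors taken in the order of the $Z_i$. Doob's inequality therefore gives
$$\sup_J\|\hat D-D\|=O_p(m^{-1/2}). \tag{B.2}$$

For a bounded deterministic operator-valued function $\Psi$ and an interval $B\subset J$, put
$$R_\Psi(B)=\int_B\Psi(t)\{\hat a(dt)-a(t)dt\}.$$
Its mean is $O(m^{-1/2}|B|)$ by (B.1). The contribution of each observation is $O(1/m)$ and is nonzero with probability $O(|B|)$. Expanding the fourth moment gives
$$E\|R_\Psi(B)\|^4\lesssim m^{-2}|B|^2+m^{-3}|B|. \tag{B.3}$$
Bernstein's inequality for the event counts also shows that, with high probability, the total variation of $\hat a$ satisfies
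$$|\hat a|(B)\lesssim|B|\quad\text{for all unions $B$ of grid cells.} \tag{B.4}$$

**(Step 3) The coefficients.** By the Weierstrass theorem, a continuous $g$ with $\int gw=0$ vanishes on $\mathcal X$. Hence (A5) implies that $D$ is nowhere zero on $J$ and that $a(t_0)$ is injective.

Let $\Pi$ and $M$ be the population versions of $\hat\Pi$ and $\hat M$, and let $Q=\int_JM^*M\,dt$. By (3.1), $Q\theta=0$. Conversely, if $Q\vartheta=0$, continuity gives $\Pi(t_0)a(t_0)\vartheta=0$. Then $a(t_0)\vartheta$ is a multiple of $a(t_0)\theta$, so $\vartheta$ is a multiple of $\theta$. Thus zero is a simple eigenvalue of $Q$.

We have
$$\hat M(t)-M(t)=\int_{\underline t}^t(\hat\Pi-\Pi)\,\hat a(ds)+R_\Pi([\underline t,t]).$$
By (B.2)–(B.4), this is $O_p(m^{-1/2})$ in $L^2(J)$. So $\int_J\hat M^*\hat M\,dt=Q+O_p(m^{-1/2})$. Perturbation of a simple eigenvector gives $\tilde\theta=\theta+O_p(m^{-1/2})$ for one choice of sign.

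**(Step 4) The transformation.** Use that sign, and take $\Psi=\langle D,\cdot\rangle/\|D\|^2$. By (3.1), (B.2) and (B.4), the increment of $\check H-H$ over an interval $B$ between grid points is
$$R_\Psi(B)\theta+O_p(m^{-1/2})|B|,$$
uniformly in $B$. In particular $\check H(\bar t)\to H(\bar t)-H(\underline t)>0$ in probability, so the sign rule selects this sign with high probability.

Apply (B.3) to the $2^k$ dyadic intervals of level $k$, for levels no finer than the grid. It gives
$$E\max_B\|R_\Psi(B)\|\lesssim m^{-1/2}2^{-k/4}.$$
These bounds remain summable after multiplication by $2^{k/5}$. Every interval between grid points is a union of dyadic intervals, with at most two from each level. Hence the linear interpolant of $\check H-H$ has $C^{1/5}$ seminorm $O_p(m^{-1/2})$. Its slopes are therefore $O_p(m^{-1/2}m^{2/5})=o_p(1)$.

Finally, $H$ differs from its own interpolant by a function with Lipschitz constant $O(m^{-1/2})$, and $\tilde H(0)=H(0)$. Both claims follow. ∎

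## Appendix C. Proof of Theorem 4.2

We use the notation and lemmas of Appendix F.

**(Step 1) The shape.** For $Z_i\in J$, the estimated and true residuals differ by $O_p(m^{-1/2})=o_p(1/\log n)$, uniformly in $i$. For $Z_i<\underline t$, with high probability neither lies in $\Omega^+$. Thus, for any fixed $\delta>0$, the count $n_j$ lies with high probability between the counts of true residuals in the discs of radii $(1\pm\delta)/\log n$.

The true residuals have continuous subdensity $\rho|S_j|$. The binomial law of large numbers gives $\tilde l(y)\to l(y)$ in probability. The same argument applies at $y_n$, $y_n'$ and $\tilde y$. By (C1), all kernels below are supported in $\Omega^+$ with high probability.

**(Step 2) The bias.** After translation, $z\kappa_r(z)$ is an atom of scale $r$ and $\kappa_{r_0}$ is an atom of scale one. Integrate Lemma F.2(b) against $dr/r$ and use (3.3). This gives
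$$|E_{\mathcal F}\hat S(y)-S(y)|\lesssim\epsilon+b\log n+n^{-1/2}=o_p\big(\sqrt{\log n/n}\big). \tag{C.1}$$
By Lemma F.2(c), the fluctuation of the $L_0$ term is $O_p(n^{-1/2})$. It remains to study $L(\phi_y)-E_{\mathcal F}L(\phi_y)$.

**(Step 3) The covariance.** Put $|z|_l^2=z_1^2/l^2+l^2z_2^2$ and $\Lambda(s)=\int_{|z|\le s}\kappa$. Evaluating the integral in (3.2) gives
$$\phi_y(y+z)=\frac{z}{2\pi|z|_l^2}\big\{\Lambda(|z|_l/h)-\Lambda(|z|_l/r_0)\big\}. \tag{C.2}$$
Here $\Lambda(s)=1$ for $s\ge1$ and $\Lambda(s)=O(s^2)$. From (3.2) we also have
$$|\phi_y(y+z)|\lesssim(|z|+h)^{-1},\qquad |\nabla\phi_y(y+z)|\lesssim(|z|+h)^{-2}.$$

Let $\phi,\phi'$ be the fields centered at $y_n\to y$ and $y_n'\to y'$. Since $\Delta_1\Delta_2=0$, equation (2.2) gives
$$V_n:=\frac1N\sum_iE_{\mathcal F}\{\zeta_i(\phi)\zeta_i(\phi')\}=\sum_j\frac1N\sum_i\int_J(\phi_j\phi_j')(\tilde y_i)\,W_i^2\,G\,|S_j(y(t,X_i))|\,dH.$$
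By Theorem 4.1 and Lemma F.1, uniformly where $\tilde y_i\in\Omega^+$,
$$W_i\,G\,|S_j(y(t,X_i))|\,H'=\tilde G\tilde H'\big\{(|S_j|/\rho)(\tilde y_i)+o_p(1)\big\}.$$
Also $\int|\phi_j\phi_j'|\lesssim\log n$ and $b\int|\nabla(\phi_j\phi'_j)|\lesssim bh^{-1}\log n\to0$. Approximate $|S_j|/\rho$ uniformly on $\Omega^+$ by a smooth function. Apply Lemma F.2(a) to its product with $\phi_j\phi_j'$, and to $|\phi_j\phi_j'|$ to bound the remainder. We obtain
$$V_n=\sum_j\int\phi_j\phi_j'\,\frac{|S_j|}{\rho}+o_p(\log n). \tag{C.3}$$

If $y\ne y'$, the integral in (C.3) is bounded. If $y=y'$, put $d_n=\max(|y_n-y_n'|,h)$, and let $z$ be the displacement from $y_n$. For a large constant $K$ and a fixed small $\delta$, the regions $|z|\le Kd_n$ and $|z|\ge\delta$ contribute $O(1)$. Between them, (C.2) shows that both fields equal
$$\frac{z}{2\pi|z|_l^2}+\frac{O(\delta)+O(d_n/|z|)+o_p(1)}{|z|},\qquad l=l(y).$$
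Use the coordinates $z=(ls\cos\vartheta,\ l^{-1}s\sin\vartheta)$, whose area element is $s\,ds\,d\vartheta$. Letting $n\to\infty$ and then $\delta\to0$ yields
$$V_n=\frac{l^2|S_1(y)|+l^{-2}|S_2(y)|}{4\pi\rho(y)}\log\frac1{d_n}+o_p(\log n)=2\alpha\,\sigma^2(y)\log\frac1{d_n}+o_p(\log n). \tag{C.4}$$

Centering changes $V_n$ by only $O(1)$. Indeed, Minkowski's inequality and Lemma F.2(c) give
$$\Big\{\frac1N\sum_i\big(E_{\mathcal F}\zeta_i(\phi)\big)^2\Big\}^{1/2}\lesssim\int_h^{r_0}r^{1/2}\,\frac{dr}r\lesssim1.$$

**(Step 4) The limit.** Given $\mathcal F$, the $\zeta_i$ are independent, and $|\zeta_i|\lesssim h^{-1}\le n^{1/4}$. The Lindeberg condition therefore holds. Since $N/n\to1$ and $2\alpha\log(1/h)=\log n$, the Cramér–Wold device and (C.4) give the normal limits in (i) and (ii). They hold conditionally in probability, and hence unconditionally.

The conditional variance of $N^{-1}\sum_i\zeta_i(\phi_y)^2$ is $\lesssim N^{-1}h^{-2}\log n\to0$. This proves consistency of the variance estimator.

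For (iii), the point $\tilde y$ is $\mathcal F$-measurable, so the preceding argument applies to it. Moreover, $S(\tilde y)-S(y)=O_p(m^{-1/2})$ is negligible. ∎

**Uniformity.** The bounds in Appendices B, C and F depend on $S$ only through the following quantities:

- its $C^\alpha$ norm on a fixed compact set;
- positive lower bounds for $S$, $|S_1|$ and $|S_2|$ on that set;
- positive lower bounds for $\min_J\|D\|$ and for the second smallest eigenvalue of $Q$.

All of these are continuous in $S$ for the $C^\alpha$ norm. Identity (3.1) holds for every $S'\in\mathcal N_\delta$, and $\rho$ does not involve $S$. Hence the bounds hold uniformly over $\mathcal N_\delta$ for small $\delta$. Consequently, part (i) also holds under any sequence $S^{(n)}\in\mathcal N_{\delta_n}$ with $\delta_n\to0$, centered at $S^{(n)}(y)$.

## Appendix D. Proofs of Theorems 4.3 and 4.4

**(Step 1) A logarithmic perturbation.** Let $\chi_0:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1/2]$ and zero on $[1,\infty)$. For $h<r_1\le1$, with $r_1$ small enough that the support lies in $\Omega$, define
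$$g(y+z)=\int_h^{r_1}\chi_0(|z|_l/r)\,\frac{dr}r .$$
Then $g(y)=\log(r_1/h)$, $\ \|g\|_{C^\alpha}\lesssim h^{-\alpha}=\sqrt n$, and
$$0\le g(y+z)\le\log_+\frac{r_1}{|z|_l},\qquad \nabla g(y+z)=\{\chi_0(|z|_l/h)-\chi_0(|z|_l/r_1)\}\nabla\log|z|_l. \tag{D.1}$$

If $|s|\sqrt n$ is small enough, then $S+sg$ has a positive mixed derivative and belongs to $\mathcal N^0_\delta$. The likelihood ratio of one observation under $S+sg$ is $1+sU$, where
$$U=\Big\{\Delta_1\frac{\partial_1g}{S_1}+\Delta_2\frac{\partial_2g}{S_2}+(1-\Delta_1-\Delta_2)\frac gS\Big\}\big(y(Z,X)\big).$$
We have $EU=0$, $|U|\lesssim1/h$, and
$$EU^2=\sum_j\int(\partial_jg)^2\frac{\rho}{|S_j|}+O(1). \tag{D.2}$$
The $O(1)$ term comes from administrative censoring. To bound it, write $y=(u,v)$ and note that $|y(Z,X)-y|\ge|X^\top\gamma-(u-v)|/\sqrt2$. Since $X^\top\gamma$ has a bounded density, (D.1) shows that $Eg(y(Z,X))^2$ is bounded.

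**(Step 2) Proof of Theorem 4.3.** Fix $r_1$ and take $l=l(y)$. In the coordinates used for (C.4), equations (D.1) and (D.2) give
$$\frac{EU^2}{\log n}\to\frac{\pi\rho(y)}{2\alpha}\Big(\frac{l^{-2}}{|S_1(y)|}+\frac{l^2}{|S_2(y)|}\Big)=\frac{\pi\rho(y)}{\alpha\sqrt{S_1(y)S_2(y)}}=:I_0.$$

Put $c_n=(n\log n)^{-1/2}$ and $S^{n,s}=S+sc_ng$. For each fixed $s\in\mathbb R$, this function lies in $\mathcal N_\delta^0$ for large $n$. Since $c_n\|U\|_\infty\to0$, we have $c_n\sum_iU_i\to N(0,I_0)$ in distribution and $c_n^2\sum_iU_i^2\to I_0$ in probability. Taylor expansion then gives
$$\sum_{i=1}^n\log(1+sc_nU_i)=sc_n\sum_{i=1}^nU_i-\tfrac12s^2I_0+o_p(1).$$
Thus the experiments are locally asymptotically normal with information $I_0$. Also,
$$\sqrt{n/\log n}\,\{S^{n,s}(y)-S(y)\}\to s/(2\alpha).$$

We apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). In such experiments, suppose the normalized change in the target tends to $\dot\kappa s$. Then the supremum, over finite sets of $s$, of the limit inferior of the maximal risk is at least the expected loss of a $N(0,\dot\kappa^2/I_0)$ variable. Here $\dot\kappa^2/I_0=1/(4\alpha^2I_0)=\sigma^2(y)$, which proves the lower bound.

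If attainment failed, there would be $\delta_n\to0$ and $S^{(n)}\in\mathcal N_{\delta_n}$ whose risks exceed $E\mathcal L(|\xi|)$ by a fixed amount along a subsequence. This contradicts the uniformity statement in Appendix C. ∎

**(Step 3) The upper bound in Theorem 4.4.** With $l=1$, the bias bound (C.1) is uniform over $\Omega$. Given $\mathcal F$, $\hat S(y)$ is a sum of independent terms of size $\lesssim(nh)^{-1}$. Lemma F.2(a) applied to $|\phi_y|^2$, together with Lemma F.2(c) for the $L_0$ term, bounds its variance by a constant times $\log n/n$. Bernstein's inequality gives, for some $c>0$ and every $K>0$,
$$P_{\mathcal F}\Big(|\hat S(y)-E_{\mathcal F}\hat S(y)|>\frac{K\log n}{\sqrt n}\Big)\le2\exp\Big(-\frac{cK^2\log n}{1+Kn^{-1/4}}\Big).$$
For large $K$, a union bound covers a $1/n$-net of $\Omega$ with $O(n^2)$ points. The Lipschitz constant of $\hat S$ is $\lesssim h^{-2}\le\sqrt n$, so the bound extends to all of $\Omega$. The constants are uniform over $\mathcal N_\delta$ for small $\delta$.

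**(Step 4) The lower bound in Theorem 4.4.** Choose $K_n\asymp h^{-1}$ disjoint discs of radius $h^{1/2}$ in $\Omega$. On the $k$th disc, construct $g^{(k)}$ as in Step 1, with $l=1$ and $r_1=h^{1/2}$. For small $c_0>0$, the functions $S+c_0n^{-1/2}g^{(k)}$ belong to $\mathcal N^0_\delta$. Their pairwise supremum distances equal $c_0\log n/(4\alpha\sqrt n)$.

By (D.2), the Kullback–Leibler divergence of each corresponding sample law from the law under $S$ is at most $c_0^2EU^2\lesssim c_0^2\log n$. For small $c_0$ this is below $(\log K_n)/4$. By Fano's inequality, any rule for selecting $k$ has average error probability at least $3/4-\log2/\log K_n$. An estimator whose error is less than half the pairwise distance would select $k$ correctly. The claim follows with $c=c_0/(8\alpha)$. ∎

## Appendix E. Proof of Theorem 4.5

Here the quantity $\epsilon$ of Appendix F is $O_p(n^{-1/2})$. Write $S_0=S$ and $\bar S_j=\kappa_{h_1}*S_j$ for $j=0,1,2$. We expand $\int\psi\hat S_1\hat S_2$ about $(\bar S_1,\bar S_2)$.

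**The quadratic term.** The function $h_1\kappa_{h_1}(\cdot-y)$ is an atom of scale $h_1$. Lemma F.2 gives, uniformly over $y\in\Omega$,
$$E_{\mathcal F}\{\hat S_j(y)-\bar S_j(y)\}^2\lesssim h_1^{-2}(N^{-1}+\epsilon^2+b^2)=O_p(n^{-1/2}).$$
By the Cauchy–Schwarz inequality, $\int\psi(\hat S_1-\bar S_1)(\hat S_2-\bar S_2)=O_p(n^{-1/2})$.

**The linear terms.** With $\phi=e_1\,\kappa_{h_1}*(\psi\bar S_2)$, we have
$$\int\psi\bar S_2(\hat S_1-\bar S_1)=-L(\phi)-\int\phi\cdot\nabla S.$$
This $\phi$ is an atom of scale one, so the term is $O_p(n^{-1/2})$ by Lemma F.2. The other linear term is treated in the same way.

**The smoothing bias.** Since $\bar S_j-S_j=O(h_1)$, the product of the two smoothing errors is $O(h_1^2)$. The function $z\mapsto\int\psi(y)S_2(y)S_1(y+z)\,dy$ is $C^2$, because one derivative can be placed on each factor. As $\kappa$ is symmetric, $\int\psi S_2(\bar S_1-S_1)=O(h_1^2)$, and the same holds with the indices exchanged.

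Since $h_1^2=n^{-1/2}$, the numerator in (3.4) is estimated with error $O_p(n^{-1/2})$. The same argument, with weight $\psi_{12}$ and both indices zero, applies to the denominator. That denominator is positive by (A4). ∎

## Appendix F. Lemmas

Let $m$ take either of the values used in Theorems 4.2 and 4.5. Let $\mathcal F$ be generated by the pilot sample and all covariates, and put
$$\epsilon=|\tilde\theta-\theta|+\|\tilde H-H\|_{C^{1/5}(J)}+\sup_J|\tilde G-G|.$$
The inequality of Bitouzé et al. (1999) states that the Kaplan–Meier error, multiplied by $\sqrt m$ and by the survival function of the censoring variable, exceeds $x$ in supremum norm with probability at most $2.5e^{-2x^2+Kx}$, where $K$ is absolute. For $\tilde G$, the censoring variable is $\min(T,C)$, which exceeds $\bar t$ with positive probability. Together with Theorem 4.1, this gives $\epsilon=O_p(m^{-1/2})$.

With high probability, $\tilde H'$ and $\tilde G$ are therefore bounded above and away from zero on $J$. By (C2), also with high probability, $\tilde y_i(t)\in\Omega^+$ implies $t>\underline t$.

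**Lemma F.1.** *The function $\rho$ is continuous and positive on $\mathcal R$. With high probability every stratum has $\lesssim Nb$ members. Moreover,*
$$\sup_{(u,v)\in\Omega^+}\big|\rho_{\lfloor(u-v)/b\rfloor}(u)-\rho(u,v)\big|=o_p(1).$$

*Proof.* Let $(u,v)=y(t,x_0)$ with $t<\bar t$ and $x_0\in\operatorname{int}\mathcal X$. The integrand in (2.4) is positive near $x_0$, so $\rho(u,v)>0$.

Relabel coordinates so that $\gamma_1\neq0$, and parametrize the hyperplane in (2.4) by $(x_2,\dots,x_p)$. Consider sequences of parameters and points converging to $(\theta,H,G,u,v)$, with uniform convergence of the functions on the relevant compact time interval. The integrand then converges, except possibly where $x\in\partial\mathcal X$ or $u+x^\top\beta=H(\bar t)$.

Both exceptional sets are null in the hyperplane. The first is null because the hyperplane meets the interior of the convex set $\mathcal X$. The second is an affine subspace that misses $x_0$. Dominated convergence shows that $\rho$ is continuous. It also shows that (2.4), computed with $(\tilde\theta,\tilde H,\tilde G)$, converges in probability to $\rho$, uniformly on a neighborhood of $\Omega^+$.

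Now condition on the pilot sample. The mean of $\rho_k(u)$ is the average of this estimated version of (2.4) over $u-v\in[kb,(k+1)b)$. With high probability $X^\top\tilde\gamma$ has a uniformly bounded density. Hence $\rho_k(u)$ is an average of independent variables in $[0,1/b]$ with variance $O(1/b)$.

By Bernstein's inequality, a deviation of any fixed size from the mean has probability at most $2e^{-cNb}$, where $Nb\asymp n^{1/3}$. Take a union bound over $k$ and over $u\in b\mathbb Z$ in a bounded range. The result extends to all $u$ because $\rho_k$ is nonincreasing and $\rho$ is uniformly continuous near $\Omega^+$. The same inequality bounds the stratum sizes. ∎

Fix a constant $K$. For $n^{-1/4}\le r\le1$, call a scalar or vector $C^1$ function $\phi$ an *atom of scale $r$* if its support lies in $\Omega^+$ and has diameter at most $Kr$, and if $|\phi|\le K/r$ and $|\nabla\phi|\le K/r^2$.

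**Lemma F.2.** *The following statements hold on an $\mathcal F$-measurable event of high probability.*

*(a) For every Lipschitz function $\Phi$ supported in $\Omega^+$,*
$$\Big|\frac1N\sum_{i>m}\int_J\Phi(\tilde y_i)\,W_i\,\tilde G\,d\tilde H-\int\Phi\Big|\le b\int|\nabla\Phi|.$$

*(b) For all atoms $\phi,\mu$ of scale $r$,*
$$\Big|E_{\mathcal F}L(\phi)+\int\phi\cdot\nabla S\Big|+\Big|E_{\mathcal F}L_0(\mu)-\int\mu S\Big|\lesssim\epsilon r^{1/5}+b.$$

*(c) For the same atoms,*
$$\operatorname{Var}_{\mathcal F}L(\phi)+\operatorname{Var}_{\mathcal F}L_0(\mu)\lesssim\frac1N,\qquad \frac1N\sum_{i>m}\{E_{\mathcal F}\zeta_i(\phi)\}^2\lesssim r.$$

*Proof.* By Lemma F.1, we may assume that $\rho_{\lfloor(u-v)/b\rfloor}(u)\ge c>0$ on $\Omega^+$.

(a) Substituting $u=\tilde H(t)-X_i^\top\tilde\beta$ turns the sum into
$$\sum_k\int\sum_{i:\,k(i)=k}\frac{G_i(u)}{N\rho_k(u)}\,\Phi(u,u-X_i^\top\tilde\gamma)\,du.$$
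Fix $k$ and $u$, and consider the segment $\{(u,u-d):kb\le d<(k+1)b\}$. If it misses $\Omega^+$, it contributes to neither side. Otherwise the coefficients $G_i(u)/\{N\rho_k(u)\}$ are nonnegative and sum to exactly $b$. The inner sum then differs from $\int_{kb}^{(k+1)b}\Phi(u,u-d)\,dd$ by at most
$$b\int_{kb}^{(k+1)b}|\partial_2\Phi(u,u-d)|\,dd.$$
Summing over $k$ and integrating over $u$ proves (a).

(b) By (2.2),
$$E_{\mathcal F}L(\phi)=-\sum_j\frac1N\sum_i\int_J\phi_j(\tilde y_i)\,W_i\,G\,S_j(y(t,X_i))\,dH.$$
By the bound on stratum sizes, only $O(Nr)$ subjects contribute. Each does so within a time interval of length $O(r)$. Replacing $G\,S_j(y(t,X_i))$ by $\tilde G\,S_j(\tilde y_i)$ therefore costs $O(\epsilon r)$.

Next we replace $dH$ by $d\tilde H$. The integrand is now the product of $(\phi_jS_j)(\tilde y_i)$ with the bounded monotone functions $\tilde G$ and $\min(W_i,1/c)$. Extended by zero outside $J$, it has total variation $O(1/r)$. On an interval of length $O(r)$ in $J$ containing its support, $H-\tilde H$ is within $O(\epsilon r^{1/5})$ of a constant. Integration by parts bounds the error for one subject by $O(\epsilon r^{-4/5})$. The average error is thus $O(\epsilon r^{1/5})$.

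Finally, apply (a) to $\Phi=\phi_jS_j$, for which $\int|\nabla\Phi|\lesssim1$. For $L_0$, use $E_{\mathcal F}I(Z_i\ge t)=G(t)S(y(t,X_i))$ and repeat the argument without the replacement of $dH$.

(c) Each of the $O(Nr)$ contributing subjects has $|\zeta_i(\phi)|\lesssim1/r$ and $P_{\mathcal F}(\zeta_i(\phi)\ne0)\lesssim r$. Hence $E_{\mathcal F}\zeta_i(\phi)^2\lesssim1/r$ and $|E_{\mathcal F}\zeta_i(\phi)|\lesssim1$. Each integral in $L_0(\mu)$ is bounded. The claims follow from conditional independence. ∎
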